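# Generalized Eigenvalue Problems with a Generative Prior on the Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized eigenvalue problem $Av=\lambda Bv$ attaches two vectors to its leading eigenvalue. The filter $v$ extracts a component from the data, and the pattern $Bv$ is what that component looks like. Existing theory places a generative prior on the filter and obtains the rate $\sqrt{(k\log L)/m}$ for an $L$-Lipschitz model with $k$ inputs. We ask what happens when the prior describes the pattern. For two Gaussian samples of size $m$ in dimension $n$, we show that the minimax rate is the same rate raised to a power $\omega\in(0,1]$, up to logarithmic factors. The exponent is an explicit ratio of elliptic integrals in $m/n$ and the condition number. It equals one exactly when $2m\ge n$, and it is of order $1/\log(n/m)$ when $m\ll n$. The analysis also determines the minimax exponent for the residual variance in dense linear regression with unknown covariance.

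## 1 Introduction

Many methods of multivariate statistics reduce to the generalized eigenvalue problem (GEP)
$$Av_i=\lambda_iBv_i,\qquad \lambda_1\ge\dots\ge\lambda_n,\qquad v_i^\top Bv_j=\mathbf 1\{i=j\},\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric and $B$ is positive definite. If $A$ and $B$ are the covariances of two populations, then $v_1$ maximizes the ratio of their variances. In high dimensions we only have singular estimates $\hat A,\hat B$ from $m$ observations, so prior information is needed.

Liu, Li and Chen [1] assume that $v_1/\|v_1\|$ lies in the range $\mathcal R(G)$ of an $L$-Lipschitz generative model with $k$ inputs. They prove that any solution of
$$\max_{u\in\mathcal R(G)}\ \frac{u^\top\hat Au}{u^\top\hat Bu}\tag{2}$$
has error roughly $\sqrt{(k\log L)/m}$.

The GEP contains a second vector that could carry the prior. Every data point decomposes as
$$x=\sum_{i=1}^n(v_i^\top x)\,Bv_i,$$
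and the coefficients $v_i^\top x$ are uncorrelated in both populations. The *filter* $v_i$ reads off the amplitude of a component, whereas the *pattern* $Bv_i$ is the signal present in the data [5]. A filter must cancel all the other components, so it need not resemble a signal. A model trained on images is therefore at least as natural a prior for $Bv_1$ as for $v_1$. The main experiments of [1] take $B=I$, where the two vectors coincide.

In this work, we ask how well the leading pattern can be estimated when it is the pattern that lies in $\mathcal R(G)$. Since $Bv_1$ is the leading generalized eigenvector of $(B^{-1},A^{-1})$, the problem looks symmetric to (2). Statistically, the two problems turn out to be very different.

### 1.1 Related Work

**Structured eigenvalue problems:** Generative priors entered compressed sensing through [3]. The rate $\sqrt{(k\log L)/m}$ and a near-matching lower bound were proved for principal component analysis in [2], where filters and patterns coincide. The work most relevant to ours is [1]. Like its sparse predecessor [4], it constrains the filter. We are not aware of an earlier minimax analysis with the prior on the pattern.

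**Functionals of an unstructured inverse covariance:** The residual variance of one Gaussian coordinate given the others is the reciprocal of a diagonal entry of the inverse covariance. For bounded condition number and fixed accuracy $\varepsilon$, Kong and Valiant [6] estimate it from $n^{1-\Omega(1/\log(1/\varepsilon))}$ samples, using polynomial approximation and unbiased moment estimates. Verzelen and Gassiat [7] show that consistent estimation is impossible when $n\ge m^{1+c}$. These results do not determine the rate. In particular, they leave the exponent open when $m$ is a constant fraction of $n$.

**Resolvents and analytic continuation:** Sample resolvents at complex arguments are used to estimate population quantities in [8, 9]. Their deterministic equivalents for several Gaussian populations are developed in [10]. It is classical that harmonic measure governs the stability of analytic continuation (see [11]), and this principle gives minimax exponents for population recovery in [12].

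### 1.2 Contributions

- We construct an estimator of the pattern whose error is roughly $((k\log L)/m)^{\omega/2}$, with $\omega$ given in (3). It attains the rate of [1], up to logarithms, already at $m=n/2$, where both $\hat A$ and $\hat B$ are singular.
- We prove a lower bound with the same exponent for every ratio $m/n$. A version of it holds for every nonconstant generative model and rules out consistency when $m\le n^{1-c}$.
- We deduce the minimax exponent for the residual variance problem of [6, 7], over Gaussian laws whose covariance has spectrum in a given interval.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The radius-$r$ ball in $\mathbb R^k$ is $B^k(r)$, and the unit sphere in $\mathbb R^n$ is $\mathcal S^{n-1}$. The loss is $\operatorname{dist}(u,a)=\min\{\|u-a\|,\|u+a\|\}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameter $\kappa$ below and may change between lines.

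## 2 Preliminary

### 2.1 Setup and Main Assumptions

**Assumption 2.1.** The generative model $G:B^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz.

**Assumption 2.2.** For a known $\kappa>1$, the eigenvalues of $A$ and of $B$ lie in $[1/\kappa,1]$. The generalized eigenvalues satisfy $\lambda_1-\lambda_2\ge\Delta>0$. The normalized pattern $a^*=Bv_1/\|Bv_1\|$ lies in $\mathcal R(G)$.

We use the sampling model of the first experiment in [1].

**Assumption 2.3.** We observe $m$ samples from $\mathcal N(0,A)$ and $m$ samples from $\mathcal N(0,B)$, all independent. Their sample second-moment matrices are $\hat A$ and $\hat B$.

Put $\alpha=\min\{2m/n,1\}$ and $b=1-1/\kappa$. Our exponent is
$$\omega=\frac{\mathcal E(1)}{\mathcal E(\alpha^{-1/2})},\qquad\text{where}\quad \mathcal E(x)=\int_b^x\frac{ds}{\sqrt{s(s-b)(1-\alpha bs)}}.\tag{3}$$

**Remark 2.4.** We have $0<\omega\le1$, with equality exactly when $2m\ge n$. For $\kappa=4$ and $m=n/8$, one finds $\omega\approx0.49$. As $m/n\to0$,
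$$\omega\sim\frac{2}{\log(n/m)}\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Geometrically, consider the disk $|\mu|<\alpha^{-1/2}$ slit along $[0,b]$. Then $\omega$ is the harmonic measure of its outer circle, seen from $\mu=1$. The data determine the resolvent $(\mu I-(I-\Sigma))^{-1}$ of a suitable mixture $\Sigma$ of $A$ and $B$ outside this circle. The poles lie on the slit, and we need the value at $\mu=1$.

### 2.2 Discussion on the Technical Novelty Compared to [1], [6] and [7]

- Our last step is the program (2) of [1], applied to a new pair of matrices. Estimating $A^{-1}$ and $B^{-1}$ separately would give the exponent for $m/n$ in place of $2m/n$. We instead invert two nearby mixtures of $A$ and $B$, each from the pooled sample.
- We replace the moment estimates of [6] by ridge inverses with complex parameters. These have Gaussian tails, which permits a union bound over $\mathcal R(G)$. The integration by parts and stability arguments are standard in random matrix theory (cf. [10]), and we prove the versions we need.
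- The conjugate prior in our lower bound follows an idea of [7]. We choose its parameters by conformal mapping and make the response multivariate. This yields the sharp exponent and the dependence on $k\log L$.

## 3 Main Results

Set
$$D=k\log(3+2Lrm^2),\qquad \delta=\sqrt{D/m},\qquad \varepsilon=\delta^{\omega}.$$
We first state the guarantee for our estimator, which is described in Algorithm 1. The proof is in Appendix A.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and $m\ge D$. With probability at least $1-e^{-D}$, the output of Algorithm 1 satisfies*
$$\operatorname{dist}(\hat a,a^*)\le\frac C\Delta\,\Big(\frac Dm\Big)^{\omega/2}\log^{C_0}\frac e\varepsilon,$$
*where $C_0$ is an absolute constant.*

Write $(\Sigma_1,\Sigma_2)=(A,B)$ and $(\hat\Sigma_1,\hat\Sigma_2)=(\hat A,\hat B)$. For $\theta\in\mathbb C^2$, define
$$M(\theta)=(I+\theta_1\hat A+\theta_2\hat B)^{-1},\qquad \hat g_i(\theta)=\theta_i-\frac{\theta_i^2}{m}\operatorname{tr}\big(\hat\Sigma_iM(\theta)\big).$$
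We also define
$$\Phi(\mu)=e^{c_0\mathcal E(\mu)},\qquad c_0=\pi\Big/\!\int_0^b\!\frac{ds}{\sqrt{s(b-s)(1-\alpha bs)}},\qquad R=\Phi(\alpha^{-1/2}),$$
with $\Phi$ continued analytically as in Lemma A.1. Below, $C_1$ is a large constant depending on $\kappa$, and $C_2$ is a large absolute constant.

> **Algorithm 1** (Extrapolated ridge method)
>
> **Input:** $\hat A$, $\hat B$, $G$, $\kappa$.
>
> 1. Set $N=2\lceil C_1\log(e/\varepsilon)\rceil$, $\Upsilon=N/\alpha$ and $\varrho=(1+1/N)\alpha^{-1/2}$. Let $\ell$ be the largest integer with $R^\ell\,\Upsilon^{C_2}\delta\le1$.
> 2. Let $T=\frac12(\Phi^\ell+\Phi^{-\ell})$ and $h(\mu)=\frac{1-T(\mu)/T(1)}{1-\mu}$. For $1\le j\le N/2$, set
> $$\mu_j=\varrho\, e^{-\mathrm i\pi(2j-1)/N},\qquad z_j=1-\mu_j,\qquad \xi_j=-\frac{2\mu_jh(\mu_j)}{Nz_j}.$$
> 3. Let $\mathcal T=\{\theta\in\mathbb C^2:\operatorname{Im}\theta_i\ge\Upsilon^{-4},\ |\theta_i|\le\Upsilon^4\text{ for }i=1,2\}$. Choose $s_-\in[\frac1{2\kappa},1-\frac1{2\kappa}]$, with $s_+=s_-+\frac1{2\kappa N}$, and points $\theta_j^\pm\in\mathcal T$ to minimize
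> $$\max_{j,\pm}\ \big\|\hat g(\theta_j^\pm)+(s_\pm,1-s_\pm)/z_j\big\|.$$
> 4. Set $\hat P_\pm=\operatorname{Re}\sum_j\xi_jM(\theta_j^\pm)$.
>
> **Output:** a maximizer $\hat a$ of $u^\top\hat P_-u\,/\,u^\top\hat P_+u$ over $\mathcal R(G)$. If $\ell<0$ or no maximizer exists, output any point of $\mathcal R(G)$.

The steps have the following roles, where $\Sigma(s)=sA+(1-s)B$.

- Bilinear forms of $M(\theta)$ are close to those of $(I+\hat g_1A+\hat g_2B)^{-1}$. Step 3 therefore tunes $M(\theta_j^\pm)$ to estimate $(I-\Sigma(s_\pm)/z_j)^{-1}$.
- Step 4 combines these resolvents into an estimate of $\Sigma(s_\pm)^{-1}$. The pattern is the leading generalized eigenvector of this pair of inverses.

The next theorem shows that the exponent cannot be improved. Its proof is in Appendix B.

**Theorem 3.2.** *Let $n\ge4$ and $\Delta\le b/5$. In each case below, for every estimator $\hat a$ based on the $2m$ samples, there is a pair $(A,B)$ satisfying Assumption 2.2 for which the stated inequality holds with probability at least $1/4$.*

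*(i) For every $G$ satisfying Assumption 2.1,*
$$\operatorname{dist}(\hat a,a^*)\ge c\min\{\operatorname{diam}\mathcal R(G),\ m^{-\omega/2}\}.$$

*(ii) If $Lr\ge16$ and $k\log(Lr)\le\min\{m,n/2\}$, then for a fixed $G$ satisfying Assumption 2.1 and depending only on $(n,k,L,r)$,*
$$\operatorname{dist}(\hat a,a^*)\ge c\,\Big(\frac{k\log(Lr)}m\Big)^{\omega/2}.$$

In the usual scaling $Lr\ge m^{\Omega(1)}$, we have $D\asymp k\log(Lr)$. The two theorems then identify the minimax error as $\varepsilon$, up to a power of $\log(e/\varepsilon)$.

**Remark 3.3.** In this scaling, consistent estimation for all generative models is possible if and only if $\log(m/D)/\log(e/\alpha)\to\infty$. For example, $m=n/\log n$ suffices when $D=n^{0.9}$. If $m=n^x$ and $D=n^y$ with $0<y<x<1$, then $\varepsilon$ tends to the positive constant
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(x-y)/(1-x)}.$$
By contrast, $m\gg D$ suffices when the prior is on the filter.

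**Remark 3.4.** If $A-B$ is positive semidefinite of rank one, then $a^*$ spans its range, and the estimator of [2] can be applied to $\hat A-\hat B$. The difficulty starts at rank two. The instances in Theorem 3.2(i) share a single matrix $A-B$ of rank two, which may be revealed to the estimator.

**Corollary 3.5.** *Suppose we observe $2m$ samples of $x\sim\mathcal N(0,B)$, where $m,n\ge4$ and $I/\kappa\preceq B\preceq I$. At confidence $0.9$, the minimax error for estimating $\operatorname{Var}(x_1\mid x_2,\dots,x_n)$ lies between $c\,m^{-\omega/2}$ and $C\,m^{-\omega/2}\log^{C_0}(em^{\omega/2})$.*

The proof is in Appendix C.

## 4 Conclusion and Future Work

Moving a generative prior from the filter to the pattern raises the statistical rate to the power $\omega$. The prior removes the dependence on the ambient dimension only once the two samples together span the space.

Our bounds differ by a logarithmic factor, and they assume Gaussian data and a known $\kappa$. Like Theorem 3.1 of [1], our upper bound concerns a global maximizer over $\mathcal R(G)$. We have not analyzed an iterative solver for that step or run experiments. The corresponding exponent for canonical correlation analysis, where the two matrices come from one sample, is also left open.

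## Appendix A: Proof of Theorem 3.1 (Guarantee for Algorithm 1)

### A.1 Auxiliary Lemmas for Theorem 3.1

**Lemma A.1.** *Let $\mathcal U=\mathbb C\setminus([0,b]\cup[1/(\alpha b),\infty))$. The function $\Phi$ extends to a conformal map of $\mathcal U$ onto $\{1<|\zeta|<R^2\}$. It is continuous up to either side of each slit and satisfies $\Phi(\bar\mu)=\overline{\Phi(\mu)}$. Moreover:*

*(a) $|\Phi|=1$ on $[0,b]$, $\Phi(1)=R^\omega$, and $\Phi(1/(\alpha\mu))=R^2/\Phi(\mu)$. In particular, $|\Phi|=R$ on $|\mu|=\alpha^{-1/2}$.*

*(b) $\log R\asymp\log(e/\alpha)$ and $\omega\log R\asymp1$.*

*(c) $|\mu\Phi'(\mu)/\Phi(\mu)|\le C$ if $1\le|\mu|\le(\alpha b)^{-1/2}$ or $\mu<0$.*

*Proof.* The substitution $s\mapsto1/(\alpha s)$ gives $\mathcal E(x)+\mathcal E(1/(\alpha x))=\mathcal E(1/(\alpha b))$. Hence $c_0\mathcal E(1/(\alpha b))=2\log R$.

By the Schwarz–Christoffel formula, $c_0\mathcal E$ maps the upper half-plane onto the rectangle $(0,2\log R)\times(0,\pi)$, and the two slits go to its vertical sides. Exponentiating and reflecting gives the conformal map and (a).

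For $b\le s\le\alpha^{-1/2}$, and also for $0\le s\le b$, we have $1-b\le1-\alpha bs\le1$. Thus $c_0\asymp1$, and $\mathcal E(x)\asymp\operatorname{arccosh}(2x/b-1)$ for $x\le\alpha^{-1/2}$. This gives (b). Part (c) follows from $|\Phi'/\Phi|=c_0|\mu(\mu-b)(1-\alpha b\mu)|^{-1/2}$. ∎

For the rest of this subsection, assume $\ell\ge0$. The exponents in $\Upsilon^{O(1)}$ are absolute and do not depend on $C_1$ or $C_2$. Since $\Upsilon\ge C_1$, these factors absorb constants depending on $\kappa$. By Lemma A.1(b),
$$\ell\le C\log(1/\varepsilon),\qquad \log(1/\delta)\le C\Upsilon.\tag{4}$$

**Lemma A.2.** *We have $\sum_j|\xi_j|\le\Upsilon^{O(1)}R^{\ell(1-\omega)}$. For $x\in[1/\kappa,1]$,*
$$\Big|\operatorname{Re}\sum_j\frac{\xi_j}{1-x/z_j}-\frac1x\Big|\le CR^{-\ell\omega}.$$

*Proof.* On $[0,b]$, the two boundary values of $\Phi$ are reciprocal. So $T$ is continuous across this slit, and $T$ and $h$ are analytic in $|\mu|<1/(\alpha b)$. We have $|T|\le1$ on $[0,b]$ and $T(1)\ge R^{\ell\omega}/2$. Therefore
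$$|h(\mu)-(1-\mu)^{-1}|\le2\kappa R^{-\ell\omega},\qquad\mu\in[0,b].\tag{5}$$
Lemma A.1(c) gives $|T(\mu_j)|\le R^\ell e^{C\ell/N}\le CR^\ell$. Since $|z_j|\ge1/N$, the bound on the coefficients follows.

Put $\mu=1-x$. The $\mu_j$ and their conjugates are the roots of $1+(s/\varrho)^N$. The residue theorem gives
$$\operatorname{Re}\sum_j\frac{\xi_j}{1-x/z_j}=\frac{h(\mu)}{1+(\mu/\varrho)^N}-\frac1{2\pi\mathrm i}\oint_{|s|=(\alpha b)^{-3/4}}\frac{h(s)\,ds}{(s-\mu)(1+(s/\varrho)^N)}.$$
The first term is within $Cb^N$ of $h(\mu)$. The integral is at most $CR^{2\ell}(\alpha b)^{N/4}$ in modulus. Since $R\le(\alpha b)^{-C}$, both errors are at most $CR^{-\ell\omega}$ for large $C_1$, by (4). Now apply (5). ∎

For $g\in\mathbb C^2$ with positive imaginary parts, define
$$Q(g)=(I+g_1A+g_2B)^{-1},\qquad F_i(g)=\frac1{g_i}-\frac1m\operatorname{tr}(\Sigma_iQ(g)).$$
Write $\bar g(\theta)=\mathbb E\hat g(\theta)$.

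**Lemma A.3.** *For $\theta\in\mathcal T$, the quantities $\|M(\theta)\|$, $\|Q(\bar g)\|$ and $|\bar g_i|$ are at most $\Upsilon^{O(1)}$. Also $\operatorname{Im}\bar g_i\ge\Upsilon^{-O(1)}$, and*
$$|F_i(\bar g(\theta))-1/\theta_i|\le\Upsilon^{O(1)}\delta.\tag{6}$$
*Fix at most $3e^D$ pairs $(x,y)$ of unit vectors. With probability at least $1-e^{-D}$, for all these pairs and all $\theta\in\mathcal T$,*
$$\big|x^\top\big(M(\theta)-Q(\bar g(\theta))\big)y\big|+\|\hat g(\theta)-\bar g(\theta)\|\le\Upsilon^{O(1)}\delta.\tag{7}$$

*Proof.* Stack the samples as the rows of $X\in\mathbb R^{2m\times n}$, and let $\Theta=\operatorname{diag}(\theta_1I_m,\theta_2I_m)$. Then $M=(I+X^\top\Theta X/m)^{-1}$. The matrix $W=(\Theta^{-1}+XX^\top/m)^{-1}$ satisfies
$$WX=\Theta XM,\qquad W=\Theta-\Theta XMX^\top\Theta/m.$$
Thus $\hat g_i$ is the average diagonal entry of the $i$th block of $W$.

*Norm bounds.* If $y=Mx$, then $\|y\|^2+\sum_i\theta_i\,y^*\hat\Sigma_iy=y^*x$. The imaginary part gives $\|Xy\|^2/m\le\Upsilon^4\|x\|\|y\|$. Substituting back gives $\|y\|\le(1+\Upsilon^8)\|x\|$. Hence $\|M\|$ and $\|XM\|/\sqrt m$ are at most $\Upsilon^{O(1)}$ for every $X$.

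Since $\operatorname{Im}(-1/\theta_i)\ge\Upsilon^{-12}$, we have $\|W\|\le\Upsilon^{12}$. For the same reason, each diagonal entry of $W$ has imaginary part at least $\Upsilon^{-12}\|W^{-1}\|^{-2}$. With probability at least $1/2$, $\|XX^\top/m\|\le C/\alpha$. This proves the bounds on $\bar g_i$. The argument used for $M$ then bounds $Q(\bar g)$.

*Concentration.* Differentiate the inverses and use these norm bounds. As functions of the underlying standard Gaussian entries, $x^\top My$ and $\hat g_i$ are $\Upsilon^{O(1)}m^{-1/2}$-Lipschitz. As functions of $\theta\in\mathcal T$, they are $\Upsilon^{O(1)}$-Lipschitz.

By Gaussian concentration, each deviates from its mean by more than $\Upsilon^{O(1)}\sqrt{t/m}$ with probability at most $4e^{-t}$. By (4), $\mathcal T$ has a $\delta$-net of log-cardinality at most $C\Upsilon$. A union bound gives (7) with $\mathbb EM$ in place of $Q(\bar g)$.

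*The mean.* Gaussian integration by parts gives
$$\theta_i\,\mathbb E[\hat\Sigma_iM]=\Sigma_i\,\mathbb E[\hat g_iM]-\frac{\theta_i^2}m\,\Sigma_i\,\mathbb E[M\hat\Sigma_iM].$$
By the concentration of $\hat g_i$, it follows that
$$\big\|\theta_i\,\mathbb E[\hat\Sigma_iM]-\bar g_i\Sigma_i\,\mathbb EM\big\|\le\Upsilon^{O(1)}m^{-1/2}.\tag{8}$$
Sum over $i$, use $\sum_i\theta_i\hat\Sigma_iM=I-M$, and multiply by $Q(\bar g)$. This gives $\|\mathbb EM-Q(\bar g)\|\le\Upsilon^{O(1)}m^{-1/2}$, which completes (7).

Finally, $\frac1m\operatorname{tr}(\theta_i\mathbb E[\hat\Sigma_iM])=1-\bar g_i/\theta_i$ and $n/m\le2/\alpha$. Taking traces in (8) and dividing by $m\bar g_i$ gives (6). ∎

The next lemma shows that Step 3 has a good solution. It is here that the radius $\alpha^{-1/2}$ arises.

**Lemma A.4.** *There is $s^\circ\in[\frac1{2\kappa},1-\frac1{2\kappa}]$ with the following property. For each $s\in\{s^\circ,s^\circ+\frac1{2\kappa N}\}$ and each $j$, some $\theta\in\mathcal T$ satisfies*
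$$\|\bar g(\theta)+(s,1-s)/z_j\|\le\Upsilon^{O(1)}\delta.$$

*Proof.* The function
$$s\mapsto\frac sn\operatorname{tr}(A\Sigma(s)^{-1})=\frac1n\sum_i\frac{s\lambda_i}{s\lambda_i+1-s}$$
increases from $0$ to $1$ on $[0,1]$ and is $\kappa$-Lipschitz. Let $s^\circ$ be the point where it equals $1/2$. Fix either value of $s$, and write $(s_1,s_2)=(s,1-s)$ and $\Sigma=\Sigma(s)$. Then
$$s_i\operatorname{tr}(\Sigma_i\Sigma^{-1})\le(1+1/N)\,n/2,\qquad s_i\ge1/(4\kappa).\tag{9}$$

Define $K_{il}(g)=\frac{|g_i|^2}m\|\Sigma_i^{1/2}Q(g)\Sigma_l^{1/2}\|_F^2$ for $i,l\in\{1,2\}$. The resolvent identity gives
$$-|g_i|^2\operatorname{Im}F_i(g)=\operatorname{Im}g_i-\sum_lK_{il}(g)\operatorname{Im}g_l.\tag{10}$$

Take $z=z_j$ and $g=-(s_1,s_2)/z$, so that $Q(g)=-z(\Sigma-z)^{-1}$. For $0<x\le1$, we have $|x-z|\ge\varrho-(1-x)\ge\varrho x$. Thus $\|Q(g)\|\le2$, and by (9),
$$\frac{\sum_lK_{il}(g)\operatorname{Im}g_l}{\operatorname{Im}g_i}=\frac{s_i}m\operatorname{tr}\big(\Sigma_i\Sigma\,|\Sigma-z|^{-2}\big)\le\frac{s_i\operatorname{tr}(\Sigma_i\Sigma^{-1})}{m\varrho^2}\le\frac N{N+1}.\tag{11}$$
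Since $\operatorname{Im}z\ge2/N$, (10) gives $-\operatorname{Im}F_i(g)\ge N^{-2}$. Also $|F_i(g)|\le C/\alpha\le\Upsilon$. Hence $\theta_i=1/F_i(g)$ defines a point of $\mathcal T$.

Let $\bar g=\bar g(\theta)$. By (6), $|F_i(\bar g)-F_i(g)|\le\Upsilon^{O(1)}\delta$. This is at most $N^{-2}$ for large $C_2$, because $\delta\le\Upsilon^{-C_2}$. So $\operatorname{Im}F_i(\bar g)\le0$, and (10) gives
$$\sum_lK_{il}(\bar g)\operatorname{Im}\bar g_l\le\operatorname{Im}\bar g_i.\tag{12}$$

With $d=\bar g-g$, we have
$$F_i(\bar g)-F_i(g)=-\frac{d_i}{\bar g_ig_i}+\frac1m\sum_ld_l\operatorname{tr}\big(\Sigma_iQ(\bar g)\Sigma_lQ(g)\big).$$
By Cauchy–Schwarz,
$$|d_i|\le\sum_l\sqrt{K_{il}(\bar g)K_{il}(g)}\,|d_l|+\Upsilon^{O(1)}\delta.$$
Put $y_i=(\operatorname{Im}\bar g_i\operatorname{Im}g_i)^{1/2}$, which lies between $\Upsilon^{-O(1)}$ and $\Upsilon^{O(1)}$. By (11), (12) and Cauchy–Schwarz again,
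$$\sum_l\sqrt{K_{il}(\bar g)K_{il}(g)}\,y_l\le\sqrt{N/(N+1)}\,y_i.$$
The last two displays give $\max_i|d_i|/y_i\le\Upsilon^{O(1)}\delta$. ∎

**Lemma A.5.** *Let $P_\pm=\Sigma(s_\pm)^{-1}$ and $\varepsilon'=CN^{C_2}\varepsilon$. We always have $\|\hat P_\pm\|\le\sqrt m$. On the event (7), all the fixed pairs satisfy $|x^\top(\hat P_\pm-P_\pm)y|\le\varepsilon'$.*

*Proof.* By Lemmas A.2 and A.3, $\|\hat P_\pm\|\le\Upsilon^{O(1)}R^\ell\le1/\delta\le\sqrt m$.

By Lemma A.4 and (7), the minimum in Step 3 is at most $\Upsilon^{O(1)}\delta$. Using (7) again, together with the resolvent identity for $Q$, we obtain
$$\big|x^\top\big(M(\theta_j^\pm)-(I-\Sigma(s_\pm)/z_j)^{-1}\big)y\big|\le\Upsilon^{O(1)}\delta.$$
The spectrum of $\Sigma(s_\pm)$ lies in $[1/\kappa,1]$. Lemma A.2 therefore bounds the total error by
$$CR^{-\ell\omega}+\Upsilon^{O(1)}\delta R^{\ell(1-\omega)}\le CR^{-\ell\omega}\le C(R\,\Upsilon^{C_2}\delta)^\omega,$$
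where both inequalities use the choice of $\ell$. Lemma A.1(b) gives $R^\omega\le C$ and $\alpha^{-\omega}\le C$, so this is at most $\varepsilon'$. ∎

### A.2 Complete Proof of Theorem 3.1

If $\ell<0$, then $1<(\Upsilon^{C_2}\delta)^\omega\le CN^{C_2}\varepsilon$. In this case, and whenever $\varepsilon'\ge c$, the theorem is trivial because the loss is bounded and $\Delta\le\kappa$. So assume that $\ell\ge0$ and that $\varepsilon'$ is small.

Since $\Sigma(s)v_i=(s\lambda_i+1-s)Bv_i$, the pair $(P_-,P_+)$ has generalized eigenvectors $Bv_i$, with eigenvalues
$$\nu_i=\frac{s_+\lambda_i+1-s_+}{s_-\lambda_i+1-s_-}.$$
On $[1/\kappa,\kappa]$, the derivative of this expression in $\lambda_i$ is at least $(s_+-s_-)/\kappa^2$. Hence $\nu_1-\nu_2\ge c\Delta/N$. The matrix $H=P_--\nu_1P_+$ therefore satisfies $Ha^*=0$ and
$$u^\top Hu\le-\frac{c\Delta}N\operatorname{dist}(u,a^*)^2\qquad\text{for all }u\in\mathcal S^{n-1}.\tag{13}$$

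By a volume argument, $\mathcal R(G)$ has an $m^{-2}$-net of size at most $e^D$. Apply Lemma A.5 to $(a^*,a^*)$ and to the pairs $(u,u)$ and $(u-a^*,u+a^*)$ for $u$ in the net, after normalizing. Passing from the net to $\mathcal R(G)$ costs at most $Cm^{-3/2}\le C\varepsilon'^2$. In particular, $u^\top\hat P_+u>0$ on $\mathcal R(G)$, so a maximizer $\hat a$ exists.

Let $\hat\nu$ be the value of the objective at $a^*$, and let $\hat H=\hat P_--\hat\nu\hat P_+$. Then $|\hat\nu-\nu_1|\le C\varepsilon'$. Optimality gives $\hat a^\top\hat H\hat a\ge0=a^{*\top}\hat Ha^*$, and so
$$-\hat a^\top H\hat a\le(\hat a-a^*)^\top(\hat H-H)(\hat a+a^*)\le C\varepsilon'\operatorname{dist}(\hat a,a^*)+C\varepsilon'^2.$$
Combining this with (13) yields $\operatorname{dist}(\hat a,a^*)\le CN\varepsilon'/\Delta$. This is the theorem with $C_0=C_2+1$. ∎

## Appendix B: Proof of Theorem 3.2 (Lower Bound)

In this appendix, $p$ is an integer with $2\le p\le n/2$. We redefine $\delta=\sqrt{p/m}$ and $\varepsilon=\delta^\omega$.

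### B.1 Auxiliary Lemmas for Theorem 3.2

In both lemmas, assume that $2m<n$ and that $\delta$ is at most a small constant. Put
$$\beta_0=\frac{(1-b)(1-\alpha b)}b\asymp1,\qquad t_\pm=(1\pm\sqrt\alpha)^2\pm20\delta\sqrt\alpha.$$
We first construct a rational function that is small on the Marchenko–Pastur interval and comparatively large at zero.

**Lemma B.1.** *There is a function $\psi(t)=\psi(0)+\sum_{i=1}^J\rho_i\,t/(t+\beta_i)$ with real coefficients such that*
$$J\le C\log(e/\varepsilon),\qquad\beta_i\ge\beta_0+\delta^{2/3},\qquad\sum_i\frac{|\rho_i|\,\beta_i}{\beta_i-\beta_0}\le1.$$
*It satisfies $\psi(0)\ge c\varepsilon$, $|\psi|\le C\varepsilon$ on $[0,t_+]$, and $|\psi|\le C\delta$ on $[\max\{t_-,0\},t_+]$.*

*Proof.* Let $\ell=\lceil\log(1/\delta)/\log R\rceil$. Then $R^{-\ell}\le\delta$, $R^{-\ell\omega}\asymp\varepsilon$ and $\ell\le C\log(e/\varepsilon)$.

The function $U=\frac12\big((R/\Phi)^\ell+(\Phi/R)^\ell\big)$ is invariant under $\mu\mapsto1/(\alpha\mu)$. It is therefore an analytic function of
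$$t=1+\alpha-\alpha\mu-1/\mu\in\mathbb C\setminus(-\infty,-\beta_0].$$
It is bounded by $R^\ell$. On $[0,t_+]$, Lemma A.1 gives the following sharper bounds.

- The interval $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ corresponds to $|\mu|=\alpha^{-1/2}$. There $|U|\le1$.
- The other nonnegative points of $[t_-,t_+]$ correspond to $\mu=\pm\alpha^{-1/2}e^{-x}$ with $0\le x\le C\sqrt\delta$, where $\mu\ge1$ or $\mu<0$. There $|U|\le e^{C\ell\sqrt\delta}\le C$.
- The interval $[0,(1-\sqrt\alpha)^2]$ corresponds to $1\le\mu\le\alpha^{-1/2}$. There $|U|\le R^{\ell(1-\omega)}$. At $t=0$ we have $U\ge R^{\ell(1-\omega)}/2$.

Consequently,
$$f(t)=R^{-\ell}\,U(t)\,\frac{\sqrt{t+\beta_0}}{(1+\sqrt{t+\beta_0})^2}$$
satisfies the three bounds required of $\psi$. It is real for $t\ge0$ and is $O(|t|^{-1/2})$ at infinity. Cauchy's formula around the slit gives
$$f(t)=\int_{\beta_0}^\infty\frac{\varphi(\beta)}{t+\beta}\,d\beta,\qquad|\varphi(\beta)|\le\frac{\sqrt{\beta-\beta_0}}{\pi(1+\beta-\beta_0)},$$
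with $\varphi$ real. Setting $d\rho=-\varphi(\beta)\,d\beta/\beta$, we obtain
$$f(t)=f(0)+\int\frac t{t+\beta}\,d\rho,\qquad\int\frac\beta{\beta-\beta_0}\,d|\rho|\le1.$$
Remove the mass of $\rho$ on $[\beta_0,\beta_0+\delta^{2/3})$. This changes $f$ by at most $C\delta$ for $t\ge0$.

It remains to discretize $\rho$. For $0\le t\le t_+$ and any integer $J'\ge1$,
$$\frac t{t+\beta}=1-\sum_{j<J'}\frac{\beta\,(t_+-t)^j}{(t_++\beta)^{j+1}}-\frac\beta{t+\beta}\Big(\frac{t_+-t}{t_++\beta}\Big)^{J'}.$$
We use the Richter–Tchakaloff theorem [14]: the integrals of $J$ integrable functions against a positive measure are matched by a positive measure with at most $J$ atoms. Apply it to $|\rho|$ and the functions
$$\frac\beta{\beta-\beta_0},\qquad\operatorname{sgn}\varphi,\qquad\frac{\beta\operatorname{sgn}\varphi}{(t_++\beta)^{j+1}}\quad(0\le j<J').$$
Restoring the signs gives $\psi$, with $\psi(0)=f(0)$ and $J\le J'+2$.

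The additional error is at most $2\big((t_+-t)/(t_++\beta_0)\big)^{J'}$. The ratio here is at most $1-c$ on $[0,t_+]$. If also $t\ge t_-$, it is at most $\min\{1-c,5\sqrt\alpha\}\le R^{-c}$. Taking $J'=\lceil C\ell\rceil$ makes these errors at most $C\varepsilon$ and $C\delta$, respectively. ∎

For $i=0,\dots,J$, let $\gamma_i>0$ solve
$$\beta_i\gamma_i+\frac{\alpha\gamma_i}{1+\gamma_i}=1.\tag{14}$$
Then $\gamma_0=\kappa-1$ and $\gamma_i\le\gamma_0$. It follows that
$$\beta_i\gamma_i\ge1/\kappa,\qquad 1/\gamma_i-1/\gamma_0\ge\beta_i-\beta_0.\tag{15}$$

Let $n'=n-p$ and $q=Jp$. Draw $V=[V_1,\dots,V_J]$, with $V_i\in\mathbb R^{n'\times p}$, from the density proportional to
$$\det(I+VV^\top)^{-m}\exp\Big(-\frac n2\sum_i\beta_i\|V_i\|_F^2\Big).$$
Given $V$, let $X\in\mathbb R^{2m\times n'}$ have independent $\mathcal N(0,(I+VV^\top)^{-1})$ rows. Let $t_1,\dots,t_{2m}$ be the eigenvalues of $XX^\top/n$.

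**Lemma B.2.**

*(a) Given $X$, the columns of $V$ are independent, and those of $V_i$ have law $\mathcal N(0,(n\beta_iI+X^\top X)^{-1})$.*

*(b) With probability at least $0.97$, $\sum_l\psi(t_l)^2\le Cp$.*

*(c) Let $d_i=\gamma_0(\beta_i-\beta_0)/4$. With probability at least $0.95$,*
$$\sum_i(1+d_i)\|V_i^\top x\|^2\le(\kappa-1)\|x\|^2\qquad\text{for all }x.\tag{16}$$

*Proof.* (a) The likelihood of $V$ is proportional to $\det(I+VV^\top)^m\exp(-\|XV\|_F^2/2)$. The determinants cancel.

(b) Write $X=Z(I+VV^\top)^{-1/2}$, where $Z$ is standard Gaussian. Then $0\preceq XX^\top\preceq ZZ^\top$, and the difference has rank at most $q$.

With probability at least $1-2e^{-9/2}$, the square roots of the eigenvalues of $ZZ^\top$ lie within $\sqrt{2m}+3$ of $\sqrt{n'}$ [13, Corollary 5.35]. The spectrum of $ZZ^\top/n$ then lies in $[t_-,t_+]$. By interlacing, all the $t_l$ lie in $[0,t_+]$, and at most $q$ of them are below $t_-$. Hence
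$$\sum_l\psi(t_l)^2\le Cm\delta^2+Cq\varepsilon^2\le Cp.$$

(c) Fix $i$, and put $\hat\gamma=\operatorname{tr}(n\beta_iI+Z^\top Z)^{-1}$ and $\bar\gamma=\mathbb E\hat\gamma$. Changing one row of $Z$ changes $\hat\gamma$ by at most $1/(n\beta_i)$. By the Efron–Stein inequality, $\operatorname{Var}\hat\gamma\le1/(n\beta_i^2)$.

Let $z$ be a row of $Z$, and put $\chi=z^\top(n\beta_iI+Z^\top Z-zz^\top)^{-1}z$. Then $\mathbb E\chi\ge\bar\gamma$ and $\operatorname{Var}\chi\le3/(n\beta_i^2)$. The Sherman–Morrison formula gives
$$n'-n\beta_i\bar\gamma=2m\,\mathbb E\frac\chi{1+\chi}\ge2m\Big(\frac{\bar\gamma}{1+\bar\gamma}-\frac C{\sqrt n}\Big).$$
Comparing with (14) yields $\beta_i(\bar\gamma-\gamma_i)\le C/\sqrt n$.

Replacing $Z$ by $X$ changes the trace by at most $q/(n\beta_i)$, by the rank bound in (b). Chebyshev's inequality and (15) now show that, with probability at least $0.98$,
$$\operatorname{tr}(n\beta_iI+X^\top X)^{-1}\le\big(1+C\sqrt{q/n}\big)\gamma_i\qquad\text{for all }i.\tag{17}$$

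Let $\tilde V=[V_i/\sqrt{\gamma_i}]_{i}$. Given $X$ and a unit vector $y\in\mathbb R^q$, the vector $\tilde Vy$ is centered Gaussian with covariance at most $(\kappa/n)I$. Bernstein's inequality on a $1/4$-net of $\mathcal S^{q-1}$ gives, with probability at least $0.98$,
$$\big\|\tilde V^\top\tilde V-\mathbb E[\tilde V^\top\tilde V\mid X]\big\|\le C\sqrt{q/n}.$$
The conditional expectation is diagonal and is controlled by (17). Thus $\|\tilde V\|^2\le1+\zeta$, where $\zeta\le C\delta\sqrt{\log(e/\delta)}$.

For small $\delta$, we have $\zeta\le\min\{1,\gamma_0\delta^{2/3}/2\}$. By (15), $\gamma_0/((1+\zeta)\gamma_i)\ge1+d_i$, which proves (16). ∎

### B.2 Complete Proof of Theorem 3.2

If $2m\ge n$, or if $\delta$ exceeds the small constant above, take $J=0$ and $\psi\equiv\min\{\delta,1\}$. The conclusions of Lemma B.2 are then immediate. In all cases, $\psi(0)\asymp\min\{\varepsilon,1\}$.

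**The instances.** Decompose $\mathbb R^n=\mathbb R^p\oplus\mathbb R^{n'}$ and fix a unit vector $e\in\mathbb R^p$. By the Varshamov–Gilbert bound, there is a set $\mathcal W$ of unit vectors in $\mathbb R^p\cap e^\perp$ with pairwise distances at least $1$ and
$$\max\{2,\exp((p-1)/8)\}\le|\mathcal W|\le2^{p-1}.$$
Let $c_1>0$ be small and let $\sigma=1-3b/4$. For $w\in\mathcal W$, define the $p\times p$ matrices
$$\Omega=-(ew^\top+we^\top),\qquad S=\sigma I+c_1\psi(0)\Omega,$$
$$H_i=\big(c_1|\rho_i|I+c_1\rho_i\Omega\big)^{1/2},\qquad E=\tfrac b4(I+ee^\top).$$
Let $B$ be the covariance of $(y,x)$, where
$$x\sim\mathcal N(0,(I+VV^\top)^{-1}),\qquad y\mid x\sim\mathcal N\Big(\sum_iH_iV_i^\top x,\ S\Big).$$
Let $A=B+(E\oplus0)$. Thus $A$ has the same form as $B$, with $S+E$ in place of $S$.

**Their spectra.** Assume (16). Put $f_i=V_i^\top x$ and $f_0=y-\sum_iH_if_i$. The quadratic form of $B^{-1}$ at $(y,x)$ is
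$$f_0^\top S^{-1}f_0+\sum_{i\ge1}\|f_i\|^2+\|x\|^2.$$
By Lemma B.1, for small $c_1$ we have
$$S\succeq I/\kappa+\sum_iH_i^2/d_i,\qquad S+E+\sum_iH_i^2\preceq I.$$
By Cauchy–Schwarz, these two inequalities imply, respectively,
$$f_0^\top S^{-1}f_0\le\kappa\|y\|^2+\sum_{i\ge1}d_i\|f_i\|^2,\qquad\|y\|^2\le f_0^\top(S+E)^{-1}f_0+\sum_{i\ge1}\|f_i\|^2.$$
The first, together with (16), gives $B^{-1}\preceq\kappa I$. The second gives $A^{-1}\succeq I$. Hence $I/\kappa\preceq B\preceq A\preceq I$.

**Their patterns.** A pattern $a$ with eigenvalue $\lambda$ satisfies $(A-B)B^{-1}a=(\lambda-1)a$. For $\lambda\ne1$, this means that $a\in\mathbb R^p$ and $ES^{-1}a=(\lambda-1)a$.

The largest eigenvalue of $ES^{-1}$ is $b/(2\sigma)+O(c_1)$, and the others are $b/(4\sigma)+O(c_1)$. So $\lambda_1-\lambda_2\ge b/5$. Put $\tau=c_1\psi(0)$. In the basis $(e,w)$, the restriction of $ES^{-1}$ is proportional to $\begin{pmatrix}2\sigma&2\tau\\\tau&\sigma\end{pmatrix}$. The leading pattern is therefore
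$$a_w=e\cos\phi+w\sin\phi,\qquad\text{where}\quad\sigma\tan\phi+2\tau\tan^2\phi=\tau.$$
It does not depend on $V$. Moreover, $\phi\asymp\tau$, and $\operatorname{dist}(a_w,a_{w'})\ge\sin\phi$ for $w\ne w'$.

**Indistinguishability.** Adding independent $\mathcal N(0,E\oplus0)$ noise turns a sample from $B$ into a sample from $A$. It thus suffices to consider $2m$ samples $(Y,X)$ from $B$. Draw $w$ uniformly and $V$ from its prior. Then $X$ is independent of $w$.

Condition on $X$, and rotate the rows of $Y$ into an eigenbasis of $XX^\top$. By Lemma B.2(a), the rotated rows are independent centered Gaussian vectors. The $l$th has covariance
$$S+\sum_i\frac{t_l}{t_l+\beta_i}H_i^2=\Big(\sigma+c_1\sum_i\frac{|\rho_i|\,t_l}{t_l+\beta_i}\Big)I+c_1\psi(t_l)\Omega.$$
For covariances $S_1,S_2\succeq I/\kappa$, the Kullback–Leibler divergence between the centered Gaussians is at most $\frac{\kappa^2}2\|S_1-S_2\|_F^2$. On the event in Lemma B.2(b), any two values of $w$ therefore give conditional divergence at most $Cc_1^2p\le Cc_1^2\log|\mathcal W|$.

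For small $c_1$, every test for $w$ then errs with conditional probability at least $1/3$. This follows from Fano's inequality if $|\mathcal W|\ge4$, and from Pinsker's inequality otherwise.

Apply this to the test that selects the $a_w$ nearest to $\hat a$. With probability at least $0.97/3-0.05>1/4$, the test errs and (16) holds. So some fixed $(w,V)$ satisfying (16) has
$$\mathbb P\big(\operatorname{dist}(\hat a,a_w)\ge\tfrac12\sin\phi\big)\ge\tfrac14.\tag{18}$$
Decreasing $c_1$ shows that (18) is available for every $0<\phi\le c\min\{\varepsilon,1\}$. It remains to place the $a_w$ in $\mathcal R(G)$.

**Part (i).** Take $p=2$. The range of $G$ is compact and connected, so it contains two points at distance $2\sin\phi$ whenever this is at most its diameter. These points have the form $e\cos\phi\pm w\sin\phi$ with $e,w$ orthonormal. Apply (18) with $\mathcal W=\{\pm w\}$.

**Part (ii).** Take $p=1+\lfloor\frac12k\log(Lr)\rfloor$. A maximal $(2/L)$-separated subset of $B^k(r/2)$ has at least $(Lr/4)^k\ge2^{p-1}$ points. Assign a distinct point $z_w$ of this subset to each $w\in\mathcal W$. On the ball $\|z-z_w\|\le1/L$, define
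$$G(z)=e\cos\vartheta+w\sin\vartheta,\qquad\vartheta=1-L\|z-z_w\|,$$
and set $G(z)=e$ elsewhere. This map is $L$-Lipschitz, and its range contains every $a_w$. Now (18) gives the claim. ∎

## Appendix C: Proof of Corollary 3.5 (Residual Variance)

The residual variance equals $1/(B^{-1})_{11}$, and $(B^{-1})_{11}\in[1,\kappa]$.

For the upper bound, split the sample into two halves and run Steps 1–4 of Algorithm 1 with $A=B$ and $D=3$. These steps and Lemma A.5 use $G$ only through $D$. Since $P_\pm=B^{-1}$, the lemma estimates $(B^{-1})_{11}$ within $\varepsilon'$ with probability at least $1-e^{-3}$. Clip the estimate to $[1,\kappa]$ and take its reciprocal. If $\ell<0$, the claimed bound is trivial, as in Appendix A.2.

For the lower bound, use the instances of Appendix B.2 with $p=2$ and $\mathcal W=\{\pm w\}$, choosing $(e+w)/\sqrt2$ as the first coordinate vector. The residual variance is $\sigma\mp c_1\psi(0)$ under the two hypotheses, and $\psi(0)\asymp m^{-\omega/2}$. The testing bound proved there for $2m$ samples from $B$ completes the proof. ∎
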